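# Identifiability of Finite Trajectory Mixtures with Discrete Outcomes: the Exact Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many trajectory groups are identified by $T$ repeated discrete measurements. Let each trajectory have $d\ge2$ parameters, and let $D$ be the number of linearly independent response pattern probabilities of one group. For every analytic link, and for all $T\ge T_0(d)=d+O(\log d)$, the model with $K$ groups is generically identifiable if and only if $K(d+1)<D$. For shorter panels we locate the threshold to within $3(d-1)/2$ groups. For binary outcomes and polynomial trajectories of degree $s\ge1$, an underlying normal distribution gives $D=2^T$. Nagin's logit model with equally spaced ages gives only $D\sim c_sT^{(s+1)(s+2)/2}$, with an explicit constant.

**Keywords:** Identifiability, Finite Mixture Models, Group-Based Trajectory Models, Logit, Probit.

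## 1 Introduction

A fitted trajectory group can be interpreted only if the distribution of the data determines it. With a discrete outcome this distribution is a finite table, so it can determine only a limited number of groups. The basic identifiability question is where that limit lies.

Teicher ([20]) showed in 1963 that mixtures of $K$ binomial distributions with $T$ trials are identifiable exactly when $T\ge2K-1$. This settles constant binary trajectories. For normal outcomes, Hennig ([11]) treated clusterwise linear regression, and Noel and Schiltz ([16]) studied the polynomial trajectory models of Nagin ([15]) and their extensions. Their arguments start from the identifiability of normal mixtures with any number of components, which has no analogue on a finite sample space. For logistic mixtures, Follmann and Lambert ([9]) gave sufficient conditions, and Li, Zhang and Bing ([13]) recently obtained identifiability under conditions on the covariate distribution.

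More is known about the unrestricted latent class model with $T$ binary items. Allman, Matias and Rhodes ([3]) proved generic identifiability for $T\ge2\lceil\log_2K\rceil+1$, and Casarotti and Mella ([7]) reached $K<\lfloor2^T/(T+1)\rfloor$. Trajectory models with fewer than $T$ parameters per group do not inherit these results, because they form a null set in the unrestricted model.

The closest general results come from algebraic geometry. Laface, Massarenti and Rischter ([12]) treat toric varieties, with a loss given by the largest number of lattice points on a hyperplane. Taveira Blomenhofer and Casarotti ([19]) come within a bounded number of components of the parameter count, but need an irreducible group action. Massarenti and Mella ([14]) pass from local to global identifiability at the cost of one component. These results concern algebraic families, which excludes the probit model, and they do not give the exact threshold.

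Here we find the exact threshold for every analytic link. The proof first places almost all groups by a stationarity argument, an idea of Ådlandsvik ([1]) developed in [19] and, for contact loci, in [6]. The new step magnifies what remains near a single trajectory. This gives a space of polynomials with some unknown terms of high degree, which we absorb by means of Euler's identity. The step is related to the Horace method of Alexander and Hirschowitz ([2]) and uses their interpolation theorem.

Section two describes the models. Section three proves an identifiability criterion for analytic families. Section four applies it to trajectory models and computes the threshold for the probit and logit links.

## 2 Finite Mixture Models

Independent subjects are observed at common ages $a_1<\dots<a_T$. A subject belongs to group $k$ with probability $\pi_k>0$. In the binary model, the outcomes $Y_1,\dots,Y_T$ are independent given the group, and

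$$P(Y_t=1\mid k)=F\Big(\sum_{j=0}^s\beta_j^ka_t^j\Big). \tag{1}$$

The logistic function $F$ gives Nagin's logit model. The standard normal distribution function $F=\Phi$ gives the probit model. This is the base model of [16], with unit variance, when only the sign of the outcome is recorded.

We work with a wider class. The group parameter $\theta$ ranges over a connected open set $\Theta\subset\mathbb R^d$, where $2\le d\le T$. Each $Y_t$ takes finitely many values, and a pattern $y=(y_1,\dots,y_T)$ has probability

$$\sum_{k=1}^K\pi_k\,p_y(\theta_k),\qquad p_y(\theta)=\prod_{t=1}^Tg_{t,y_t}(\eta_t(\theta)). \tag{2}$$

Here $\eta_t(\theta)\in\mathbb R$ is the value of the trajectory at wave $t$, and $g_{t,\cdot}$ gives the distribution of $Y_t$. We make three assumptions.

- **(A1)** The $\eta_t$ and the $g_{t,y}$ are real analytic, and for each $t$ some $g_{t,y}$ is not constant.
- **(A2)** Any $d$ of the gradients $\nabla\eta_t$ are linearly independent at some point.
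- **(A3)** The model with one group is identifiable.

Model (1) satisfies them with $d=s+1$ when $1\le s<T$ and $F$ is analytic and strictly increasing. Subject to (A2) and (A3), the class also contains binomial outcomes, ordinal outcomes with known thresholds, nonlinear trajectories, and time-dependent covariates shared by all subjects.

The model is *generically identifiable* if, for almost every $(\pi_k,\theta_k)_{k\le K}$, the only mixtures with at most $K$ groups and the same distribution are its relabelings. An exceptional null set cannot be avoided, since by Teicher's result constant binary trajectories already fail to be identifiable when $2K-1>T$.

Let $\mathcal P$ be the vector space spanned by the functions $p_y$, and put

$$D=\dim\mathcal P,\qquad n=d+1.$$

All distributions (2) lie in an affine space of dimension $D-1$, and the model has $Kn-1$ free parameters.

## 3 Identifiability

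In this section, $S$ is a finite-dimensional space of real analytic functions on a connected open set $\Theta\subset\mathbb R^d$. A statement holds for *general* points if it holds outside the zero set of a nonzero analytic function, hence on an open dense set of full measure. An analytic matrix has its maximal rank at general points.

The *jet* of $f$ at $\theta$ is $jf(\theta)=(f(\theta),\nabla f(\theta))\in\mathbb R^n$. The *rank* of $S$ is the largest dimension of $\{jf(\theta):f\in S\}$. For a tuple $\tau=(\theta_1,\dots,\theta_K)$, put

$$S(\tau)=\{f\in S:\ jf(\theta_1)=\dots=jf(\theta_K)=0\}.$$

We call $\tau$ *free* if $S(\tau)$ has codimension $Kn$ in $S$. We write $\Pi_l$ for the polynomials of degree at most $l$ on $\mathbb R^d$, and $H_l$ for the forms of degree $l$.

We use two known interpolation results. Part (a) is due to Alexander and Hirschowitz ([2]). Part (b) is due to Arbarello and Cornalba ([4]) for $d=2$ and to Ballico ([5]) for $d\ge3$. They are stated over $\mathbb C$, and hold over $\mathbb R$ because real points are Zariski dense.

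**Proposition 1.** *Let $\tau$ be a general $k$-tuple in $\mathbb R^d$.*

*(a) For $d\ge1$ and $l\ge3$, $\dim\Pi_l(\tau)=\max(0,\dim\Pi_l-k(d+1))$, unless $(d,l,k)$ is $(2,4,5)$, $(3,4,9)$, $(4,3,7)$ or $(4,4,14)$.*

*(b) Let $d\ge2$, $l\ge4$, $(d,l)\ne(2,6),(3,4)$ and $k(d+1)<\dim\Pi_l$. Then a general element of $\Pi_l(\tau)$ has an invertible Hessian at every point of $\tau$.*

### 3.1 Regular tuples and folds

A free tuple $\tau$ is *regular* if the Hessians $\nabla^2f(\theta_K)$, $f\in S(\tau)$, have no common nonzero null vector. Equivalently, the linear map that sends $(v,\lambda_1,\dots,\lambda_d)\in\mathbb R^d\times(\mathbb R^{Kn})^d$ to the $d$ functionals

$$f\mapsto\partial_i\partial_vf(\theta_K)-\lambda_i\cdot(jf(\theta_1),\dots,jf(\theta_K)) \tag{3}$$

on $S$ is injective. Hence, if one regular $K$-tuple exists, a general $K$-tuple is regular in every order. Deleting points other than the last preserves regularity. A tuple that is regular for a subspace of $S$ is regular for $S$.

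Suppose instead that $\dim S=Kn$ and that $S(\tau)$ is spanned by one function $f\ne0$. Up to scale, there is then exactly one nontrivial relation

$$\sum_{k=1}^K\big(\alpha_k\varphi(\theta_k)+v_k\cdot\nabla\varphi(\theta_k)\big)=0\quad\text{for all }\varphi\in S. \tag{4}$$

We call $\tau$ a *fold* if $v_K^\top\nabla^2f(\theta_K)v_K\ne0$.

Part (a) of the next result is a real analytic form of the tangential criterion of Chiantini and Ottaviani ([8]).

**Proposition 2.** *(a) If $\mathcal P$ has a regular $K$-tuple, the model with $K$ groups is generically identifiable.*

*(b) If $Kn>D$, or if $Kn=D$ and $\mathcal P$ has a fold, identifiability fails on a nonempty open set of parameters.*

*Proof.* Let $\operatorname{ev}(\theta)\in\mathcal P^*$ be evaluation at $\theta$. On $\Omega=(0,\infty)^K\times\Theta^K$ define

$$\Psi(c,\tau)=\sum_kc_k\operatorname{ev}(\theta_k).$$

This map is homogeneous in $c$, and it determines $\sum c_k$ because $1\in\mathcal P$. We may therefore ignore the normalization of the weights. Mixtures with fewer groups are represented in $\Omega$ by repeating points. The image of $d\Psi$ is the annihilator of $\mathcal P(\tau)$.

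(a) Let $\Omega_0$ be the open set of full measure on which $\tau$ is regular in every order. There $\Psi$ is an immersion. The set $\Psi(\Omega\setminus\Omega_0)$ has zero $Kn$-dimensional Hausdorff measure, so its preimage is null. Thus almost every fibre of $\Psi$, in the sense of the measure on $\Omega$, lies in $\Omega_0$.

Suppose generic identifiability fails. Cover $\Omega_0$ by countably many balls $B'$, each with a linear map $\varpi$ such that $\varpi\Psi|_{B'}$ is a diffeomorphism onto an open subset of $\mathbb R^{Kn}$. For some $B'$, a non-null set $Z\subset\Omega_0$ consists of points that share their image with a point of $B'$ which is not a relabeling. That point is given by the analytic map $h=(\varpi\Psi|_{B'})^{-1}\varpi\Psi$. Choose a box in $\Omega_0$, inside the domain of $h$, that meets $Z$ in a non-null set. By analyticity, $\Psi\circ h=\Psi$ on the whole box.

Write $h(c,\tau)=(c',\tau')$. The differentials of $\Psi$ at the two points have the same image, so $\mathcal P(\tau)=\mathcal P(\tau')$. Fix $\tau$ and $f\in\mathcal P(\tau)$. Differentiating $\nabla f(\theta'_j)=0$ gives $\nabla^2f(\theta'_j)\,\partial\theta'_j/\partial c_i=0$. By regularity, $\tau'$ does not depend on $c$.

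Differentiating $\Psi\circ h=\Psi$ in $c$ now shows that the $\operatorname{ev}(\theta_i)$ and the $\operatorname{ev}(\theta'_j)$ have the same span. For fixed $j$, write

$$\operatorname{ev}(\theta'_j)=\sum_ib_i(\tau)\operatorname{ev}(\theta_i).$$

If $b_i\ne0$, differentiate this identity in $\theta_i$. The $d$ derivatives of $\operatorname{ev}$ at $\theta_i$ then lie in the span of $\operatorname{ev}(\theta_1),\dots,\operatorname{ev}(\theta_K)$ and the derivatives of $\operatorname{ev}$ at $\theta'_j$. This span has dimension at most $K+d$. Two such indices would force dimension at least $K+2d$, since $\tau$ is free.

So only one $b_i$ is nonzero, and it equals $1$ because $1\in\mathcal P$. By (A3), $\theta'_j=\theta_i$. Hence $\tau'$ is a permutation of $\tau$, and the weights agree by linear independence. This contradicts the choice of $Z$.

(b) If $Kn>D$, the constant rank theorem gives fibres of positive dimension on an open set.

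Now let $\tau$ be a fold. Then $d\Psi$ has corank one, its cokernel is given by $f$, and its kernel is spanned by the vector with components $(\alpha_k,v_k/c_k)$. The second derivative of $\sum c_kf(\theta_k)$ along this vector is

$$\sum_kc_k^{-1}\,v_k^\top\nabla^2f(\theta_k)v_k,$$

which is nonzero when $c_K$ is small. In suitable local coordinates, $\Psi$ is therefore $(u,z)\mapsto(u,z^2)$. The $\theta_k$ are distinct, since otherwise the corank would be at least $n$. So the nearby points $(u,\pm z)$, $z\neq0$, are not relabelings of each other. □

For a point $\theta_0$, let $\operatorname{low}(S)$ be the span of the lowest homogeneous Taylor terms at $\theta_0$ of the elements of $S$. For a space of polynomials, let $\operatorname{top}(S)$ be the span of the highest homogeneous terms. Both spaces have the same dimension as $S$.

**Lemma 1.** *(a) If $\tau_0$ is free for $S$, and $\tau$ is regular (a fold) for $S(\tau_0)$, then $(\tau_0,\tau)$ is regular (a fold) for $S$.*

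*(b) If $\operatorname{low}(S)$ or $\operatorname{top}(S)$ has a regular $K$-tuple (a fold), then so does $S$.*

*Proof.* (a) We have $S(\tau_0,\tau)=S(\tau_0)(\tau)$. A relation (4) on $S(\tau_0)$ extends to $S$ by adding terms at the points of $\tau_0$.

(b) Choose a basis $f_i$ of $S$ whose lowest terms, of degrees $\nu_i$, form a basis of $\operatorname{low}(S)$. As $\epsilon\to0$, the functions $\epsilon^{-\nu_i}f_i(\theta_0+\epsilon x)$ converge to those terms locally in $C^2$. For $\operatorname{top}(S)$, use $\epsilon^{\nu_i}f_i(x/\epsilon)$ in the same way. Both properties are invariant under affine changes of variable, so it suffices to show that they survive small $C^2$ perturbations of a basis.

For regularity this follows from (3). At a fold, move $\theta_K$ in the direction $v_K$. The derivative of the determinant of the square matrix of jets is a nonzero multiple of $v_K^\top\nabla^2f(\theta_K)v_K$, so the determinant changes sign. A perturbed determinant therefore has a zero nearby. There the corank is still one and the left and right null vectors are close to the original ones, so we again have a fold. □

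### 3.2 Balanced spaces

Call $S$ *balanced* if every subspace $U$ satisfies $\dim U\le\operatorname{rank}(U)\dim S/n$.

**Lemma 2.** *If $S$ is balanced and $Kn+\binom d2\le\dim S$, a general $K$-tuple is free.*

*Proof.* Let $r_k$ be the codimension of $S(\tau)$ for a general $k$-tuple. The increment $\delta_{k+1}=r_{k+1}-r_k$ is the rank of this $S(\tau)$. The increments are nonincreasing and sum to $\dim S$.

Let $\Gamma_k$ be the set of $k$-tuples for which $S(\tau)$ has codimension $r_k$ and rank $\delta_{k+1}$. Put $U_k=\sum_{\tau\in\Gamma_k}S(\tau)$. We claim that

$$\operatorname{rank}U_k=\delta_{k+1}\quad\Longrightarrow\quad\dim U_k=k\delta_{k+1}+\dim S-r_k. \tag{5}$$

Indeed, $U_k(\tau)=S(\tau)$ for $\tau\in\Gamma_k$. So the first and the $(k+1)$-th increments of $U_k$ both equal $\delta_{k+1}$, and so do all those between.

Suppose that $\delta_{k+1}=\delta_{k+2}=\delta$ with $0<\delta<n$. Take general $k$-tuples $\tau,\tau'$ and a general point $\theta$. Adding a point of $\tau'$ to $\tau$ can only shrink the space of jets of $S(\tau)$ at $\theta$. It does not change the dimension of that space, so it leaves the space unchanged. Exchanging points one at a time, we find that $S(\tau)$ and $S(\tau')$ have the same jets at $\theta$.

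By continuity, this holds for all $\tau,\tau'\in\Gamma_k$ and all $\theta$ at which both jet spaces have dimension $\delta$. As $U_k$ is a finite sum of spaces $S(\tau)$, it has rank $\delta$. With $e=\dim S-r_k>0$, (5) gives

$$\frac{\dim U_k}{\dim S}\ge\frac{k\delta+e}{kn+e}>\frac\delta n,$$

a contradiction. The positive increments below $n$ are therefore distinct. If $\delta_K<n$, then

$$\dim S\le(K-1)n+(1+\dots+d)=Kn+\tbinom d2-1,$$

contrary to the hypothesis. □

**Lemma 3.** *Let $S$ be balanced and have a regular $1$-tuple. If $(K+d-1)n+\binom d2\le\dim S$, then $S$ has a regular $K$-tuple.*

*Proof.* By Lemma 2, general tuples of length at most $K+d-1$ are free. For a $(k-1)$-tuple $\tau$, let $N(\tau,\theta)$ be the common null space of the Hessians at $\theta$ of the elements of $S(\tau,\theta)$. Let $\gamma_k$ be its general dimension. Then $0=\gamma_1\le\gamma_2\le\dots$, and we must show that $\gamma_K=0$.

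Suppose $\gamma_k=\gamma_{k+1}$ with $k+1\le K+d-1$. The exchange argument above gives $N(\tau,\theta)=N(\tau',\theta)$ for general $(\tau,\tau',\theta)$. Fix a general $(\tau',\theta)$. The first $k$ increments of $S(\theta)$ equal $n$. By (5), applied to $S(\theta)$ with $k-1$ in place of $k$, the spaces $S(\tau,\theta)$ span $S(\theta)$. By continuity, general $\tau$ suffice for this. Thus $N(\tau',\theta)$ is annihilated by the Hessians of all of $S(\theta)$, and $\gamma_k\le\gamma_1=0$.

Consequently $\gamma_K\ge1$ would imply $\gamma_{K+d-1}=d$. Let then $R=S(\tau)$ for a general tuple of length $K+d-2$. On a small ball, the jets of $R$ fill $\mathbb R^n$, and $jf(\theta)=0$ implies $\nabla^2f(\theta)=0$. The jets of the elements of $R$ thus satisfy a linear system $\partial_i(jf)=A_i(\theta)\,jf$ with analytic coefficients. So $f$ is determined by one jet and $\dim R=n$. This gives $\dim S=(K+d-1)n$, a contradiction. □

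### 3.3 The exact count

Define $m=m(d)$ by $m(2)=9$, $m(3)=7$ and, for $d\ge4$, as the least integer $m\ge5$ coprime to $d$. By Chebyshev's bound on the product of primes, $m(d)=O(\log d)$.

The identity $m\binom{m+d-1}{d-1}=d\binom{m+d-1}{d}$ shows that $d$ divides $\dim H_m$. Define integers $q,k,\rho$ by

$$\dim H_m=dq,\qquad\dim\Pi_{m-1}=kn+\rho,\qquad1\le\rho\le n.$$

For $d=2,3,4$ we have $q=5,12,14$. For $d\ge5$ we have $q\ge(d+1)(d+2)(d+3)(d+4)/120$. In every case

$$q-\rho\ge q-n\ge\tbinom d2. \tag{6}$$

The next proposition is the central step. Nothing is assumed about $E$ beyond its grading and its dimension.

**Proposition 3.** *Let $E$ be spanned by finitely many forms of degrees greater than $m$, and let $L=\Pi_m\oplus E$.*

*(a) If $\dim E>q-\rho$, then $L$ has a regular $(k+q)$-tuple.*

*(b) If $\dim E=q-\rho$, then $L$ has a fold.*

*Proof.* Fix a general $k$-tuple $\tau$ and put $W=\Pi_{m-1}(\tau)$. By Proposition 1, $\dim W=\rho$, and a general element of $W$ has an invertible Hessian at the last point of $\tau$. Also $\Pi_{m-2}(\tau)=0$, since $kn\ge\dim\Pi_{m-2}$. Our choice of $m$ avoids all exceptional cases; for $d=4$, note that $k=13$. Taking the part of degree $m-1$ therefore maps $W$ isomorphically onto a space $\overline W\subset H_{m-1}$.

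Proposition 1(a) in dimension $d-1$ gives, after homogenization,

$$H_m(\sigma)=0 \tag{7}$$

for a general $q$-tuple $\sigma=(\sigma_1,\dots,\sigma_q)$. This condition is unchanged when the $\sigma_i$ are rescaled.

Consider the operator $\ell f=x\cdot\nabla f-mf$. Let $V$ be any graded space of polynomials with no part of degree $m$. Then $\ell$ annihilates $H_m$ and is an automorphism of $V$. Write $V[\sigma]$ for the elements of $V$ whose *values* vanish on $\sigma$. If (7) holds, then

$$\ell:(H_m\oplus V)(\sigma)\longrightarrow V[\sigma]\quad\text{is an isomorphism.} \tag{8}$$

To see this, note that the condition $\ell f(\sigma_i)=0$ defines a $d$-dimensional space of jets at $\sigma_i$. By (7) and $\dim H_m=dq$, the space $H_m$ maps bijectively onto the product of these $q$ spaces. So the jets on $\sigma$ of an element $g\in V$ can be cancelled by an element of $H_m$ exactly when $\ell g\in V[\sigma]$, and that element is unique.

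We also use an elementary fact: linearly independent functionals on $V$ can be completed to a basis of $V^*$ by evaluations at general points.

(a) Passing to a subspace, assume $\dim E=q-\rho+1$. Take $V=\overline W\oplus E$, of dimension $q+1$. At a general point, the value and a suitable partial derivative are independent functionals on $V$. So, for general $\sigma$:

- (7) holds and $E[\sigma]=0$;
- $V[\sigma]$ is spanned by one polynomial $Q_\sigma$;
- $\nabla Q_\sigma(\sigma_i)\ne0$ for all $i$.

Evaluation on $\sigma$ identifies $V/\langle Q_\sigma\rangle$ with $\mathbb R^q$. When $\sigma$ moves, the variation of $Q_\sigma$ satisfies $\dot Q(\sigma_i)=-\nabla Q_\sigma(\sigma_i)\cdot\dot\sigma_i$. Hence $\sigma\mapsto[Q_\sigma]$ is a submersion into the projective space of $V$, and its image is open. We can therefore fix $\sigma$ so that the $\overline W$-component of $Q_\sigma$ is the top part of some $f_0\in W$ with an invertible Hessian at the last point of $\tau$.

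Apply (8) to $V'=\Pi_{m-1}\oplus E$. It gives $\dim L(\sigma)=kn+1$, so $\sigma$ is free for $L$. Since $E[\sigma]=0$, every nonzero element of $V'[\sigma]$ has a term of degree below $m$. Thus $f$ and $\ell f$ have proportional lowest terms at the origin for $f\in L(\sigma)$, and

$$L_0:=\operatorname{low}(L(\sigma))=\operatorname{low}(V'[\sigma])\subset\Pi_{m-1}.$$

The values of $V$ on $\sigma$ fill $\mathbb R^q$, so any element of $\Pi_{m-2}$ can be completed by an element of $V$ to an element of $V'[\sigma]$. Therefore $L_0=\Pi_{m-2}\oplus G$, where $G$ consists of the $H_{m-1}$-components of $(H_{m-1}\oplus E)[\sigma]$. The intersection $G\cap\overline W$ is spanned by the component of $Q_\sigma$. It follows that

$$L_0(\tau)=L_0\cap W=\langle f_0\rangle.$$

As $\dim L_0=kn+1$, the tuple $\tau$ is regular for $L_0$. Lemma 1 gives the claim.

(b) The tuple $\tau$ is free for $\Pi_{m-1}$, and hence for $L$. Every form in $H_m$ or $E$ can be corrected by an element of $\Pi_{m-1}$ so that its jets vanish on $\tau$. Comparing dimensions, we get

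$$\operatorname{top}(L(\tau))=H_m\oplus V,\qquad V=\overline W\oplus E,\qquad\dim V=q.$$

By Lemma 1, it suffices to find a fold for $H_m\oplus V$.

By (6), $V$ contains forms of two different degrees. So the value and the radial derivative at a general point are independent functionals on $V$. For general $\sigma_1,\dots,\sigma_{q-1}$, there is thus a unique $Q\in V$, up to scale, that vanishes at these points, and $\sigma_1\cdot\nabla Q(\sigma_1)\ne0$.

By the implicit function theorem, the zero set of $Q$ crosses transversally every ray close to the ray of $\sigma_1$. Condition (7) holds for a dense set of choices of the last ray. We can therefore choose $\sigma_q$ such that (7) holds, $Q(\sigma_q)=0$ and $\sigma_q\cdot\nabla Q(\sigma_q)\ne0$.

By (8), $(H_m\oplus V)(\sigma)$ is spanned by one function $f$, with $\ell f=Q$. The $q$ evaluations on $V$ satisfy a linear relation with coefficients $\xi_i$, and $\xi_q\ne0$ because the first $q-1$ are independent. Relation (4) is then $\sum_i\xi_i\,\ell\varphi(\sigma_i)=0$, so $v_q=\xi_q\sigma_q$. Since $\nabla f(\sigma_q)=0$,

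$$\sigma_q^\top\nabla^2f(\sigma_q)\sigma_q=\sigma_q\cdot\nabla(\ell f)(\sigma_q)=\sigma_q\cdot\nabla Q(\sigma_q)\ne0.$$

Hence $\sigma$ is a fold. □

**Theorem 1.** *Let $M=\binom{m+d}{d}$ and $\dim S\ge4M$. Suppose that the Taylor map $S\to\Pi_m$ at some point $\theta_0$ is surjective, and that its kernel $S'$ is balanced. Then $S$ has a regular $K$-tuple whenever $Kn<\dim S$. If $Kn=\dim S$, it has a fold.*

*Proof.* In the first case it suffices to treat the largest $K$. So in both cases $\dim S-n\le Kn\le\dim S$. Put $K_0=K-k-q$. It is nonnegative, because $(k+q)n=M+q-\rho\le2M$. By (6),

$$e:=\dim S'-K_0n=(\dim S-Kn)+q-\rho\ge\tbinom d2.$$

Lemma 2 provides a $K_0$-tuple $\tau_0$ that is free for $S'$, and hence for $S$. The quotient $S(\tau_0)/S'(\tau_0)$ has dimension $M$, so $S(\tau_0)$ still maps onto $\Pi_m$. Consequently, at $\theta_0$,

$$\operatorname{low}(S(\tau_0))=\Pi_m\oplus E,$$

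where $E$ has dimension $e$ and is spanned by forms of degrees greater than $m$. If $Kn<\dim S$, then $e>q-\rho$. If $Kn=\dim S$, then $e=q-\rho$. Proposition 3 and Lemma 1 complete the proof. □

## 4 Identifiability of trajectory mixtures with discrete outcomes

### 4.1 The general model

We can now state the main result.

**Theorem 2.** *Consider model (2) under (A1)–(A3), and let $m=m(d)$.*

*(a) Suppose that $T\ge m+d-1$ and $D\ge4\binom{m+d}d$. Both conditions hold if $T\ge2m+d+1$. Then the model with $K$ groups is generically identifiable if and only if*

$$K(d+1)<D.$$

*(b) For every $T\ge d$, the model is generically identifiable if $K\le\frac D{d+1}-\frac32(d-1)$, and it is not if $K>\frac D{d+1}$.*

The proof rests on the following consequences of conditional independence.

**Proposition 4.** *(a) At a general point, the Taylor map $\mathcal P\to\Pi_{T-d+1}$ is surjective.*

*(b) $\mathcal P$ has a regular $1$-tuple.*

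*(c) Every subspace of $\mathcal P$ of dimension at least $3D/4$ is balanced.*

*Proof.* For each $t$, choose a nonconstant $g_{t,y}$ and put $x_t=g_{t,y}\circ\eta_t$. At a general point $\theta_0$, each chosen $g_{t,y}$ has a nonzero derivative and any $d$ of the $\nabla x_t$ are independent. Put $z_t=x_t-x_t(\theta_0)$. Every product of distinct $z_t$ belongs to $\mathcal P$, because it is a linear combination of marginal probabilities.

(a) Let $l\le T-d+1$, and take the linear parts of $l+d-1$ of the $z_t$. On the line where $d-1$ of them vanish, the only nonzero product of $l$ distinct ones is the product of the others. These $\binom{l+d-1}l$ products are therefore independent and form a basis of $H_l$. So every nonzero form of degree $l$ is the lowest term of an element of $\mathcal P$.

(b) The functions $z_tz_{t'}$ with $t<t'\le d$ lie in $\mathcal P(\theta_0)$. Their Hessians have no common nonzero null vector, since $d\ge2$.

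(c) Let $U\ne0$ be a subspace of $\mathcal P$ of rank $n-j$, where $1\le j\le n-1$. We show that

$$\dim U\le2^{-j}D. \tag{9}$$

Fix $f_0\in U\setminus\{0\}$. Near a general $\theta_0$, the ratios $f/f_0$, $f\in U$, define a map of constant rank $d-j$. They are therefore functions of $d-j$ local coordinates $u$. Complete $u$ to a coordinate system by $(z_t)_{t\in I}$, where $|I|=j$. Restriction to the local submanifold $Z=\{z_t=0,\ t\in I\}$ is injective on $U$.

On $Z$, the $\eta_t$ with $t\in I$ are constant. So $\mathcal P$ has the same restriction to $Z$ as the space $\mathcal P'$ spanned by the pattern probabilities of the waves outside $I$. Hence there are $f_1,\dots,f_r\in\mathcal P'$, with $r=\dim U$, whose restrictions to $Z$ are independent.

The $2^jr$ functions $f_i\prod_{t\in J}z_t$, $J\subset I$, belong to $\mathcal P$. They are independent: in a nontrivial relation, take a minimal $J$ that occurs, and the Taylor coefficient of $\prod_{t\in J}z_t$ gives a nontrivial relation among the $f_i|_Z$. This proves (9).

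Finally, $2^{-j}\le\frac34\cdot\frac{n-j}n$ for $1\le j\le n-1$. Indeed, this holds at both endpoints because $n\ge3$, and in between by convexity. □

*Proof of Theorem 2.* (a) By Proposition 4(a), $\mathcal P$ maps onto $\Pi_m$. The kernel has dimension $D-\binom{m+d}d\ge3D/4$, so it is balanced by Proposition 4(c). Theorem 1 and Proposition 2 give the equivalence. If $T\ge2m+d+1$, Proposition 4(a) also gives

$$D\ge\binom{2m+2+d}d=\binom{m+d}d\prod_{i=1}^d\frac{2m+2+i}{m+i}\ge4\binom{m+d}d.$$

(b) The first inequality implies $(K+d-1)n+\binom d2\le D$. Apply Proposition 4, Lemma 3 and Proposition 2. □

Some condition on $T$ is necessary in (a). Cubic binary trajectories on four waves form the unrestricted latent class model. With $K=3$ we have $Kn=15<16=D$, yet Goodman ([10]) showed that this model is not identifiable. For panels too short for (a), we do not decide the values of $K$ between the two bounds in (b).

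### 4.2 The probit model

**Theorem 3.** *In model (1) with $F=\Phi$, $1\le s<T$ and any distinct ages, $D=2^T$. In particular, if $s\le3$ and $T\ge10$, the model is generically identifiable if and only if $K(s+2)<2^T$.*

*Proof.* Restrict to the trajectories $\eta_t=\lambda_tb$, $b\in\mathbb R$, where the numbers $\lambda_t=a_t-a_1+1$ are distinct and positive. It suffices to show that the functions $u_t(b)=1-\Phi(\lambda_tb)$ are algebraically independent, since their $2^T$ products over subsets of waves are then linearly independent.

Their derivatives lie in the differential field

$$\mathcal K=\mathbb C\big(b,e^{-\lambda_1^2b^2/2},\dots,e^{-\lambda_T^2b^2/2}\big).$$

Ostrowski ([17]) proved that if primitives of elements of such a field are algebraically dependent over it, then a nontrivial linear combination of them with constant coefficients belongs to the field. Suppose that $u=\sum c_tu_t\in\mathcal K$ is such a combination. Let $\lambda$ be the smallest $\lambda_t$ with $c_t\ne0$. As $b\to\infty$, the expansion of the normal tail gives

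$$e^{\lambda^2b^2/2}u(b)\sim C\sum_{j\ge0}(-1)^j(2j-1)!!\,(\lambda b)^{-2j-1},\qquad C\ne0.$$

On the other hand, every nonzero element of $\mathcal K$ has the form $e^{\mu b^2}\big(R(b)+O(e^{-\epsilon b^2})\big)$, with $R\ne0$ rational and $\epsilon>0$. So $\mu=-\lambda^2/2$, and the series above is the expansion of $R$ at infinity. This is impossible, because the series diverges for every $b$.

For $s=1,2,3$, the conditions of Theorem 2(a) read $T\ge10,9,8$ and $D\ge220,480,504$ respectively. They hold when $T\ge10$. □

### 4.3 Nagin's logit model

**Theorem 4.** *In the logit model, $D$ is the number of distinct vectors $\sum_{t\in I}(1,a_t,\dots,a_t^s)$, $I\subset\{1,\dots,T\}$. For equally spaced ages and $s=1$, $D=(T^3+5T+6)/6$. For equally spaced ages and fixed $s\ge1$, the largest generically identifiable number of groups satisfies, as $T\to\infty$,*

$$K_{\max}=\Big\lceil\frac D{s+2}\Big\rceil-1\sim\frac{c_s}{s+2}\,T^{(s+1)(s+2)/2},\qquad c_s=\prod_{j=0}^s\frac{j!}{(2j+1)!}.$$

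*Proof.* Up to a factor that does not depend on $y$, $p_y(\beta)$ equals $\exp\big(\sum_j\beta_j\sum_ty_ta_t^j\big)$. Exponentials with distinct exponents are linearly independent, which gives the first claim.

For equally spaced ages, we may take the ages to be $0,\dots,T-1$. The sum of $l$ distinct ages then takes $l(T-l)+1$ values. Summing over $l$ gives the formula for $s=1$.

For general $s$, $D$ counts the subset sums of the vectors $b_t=\big(\binom t0,\dots,\binom ts\big)\in\mathbb Z^d$, $0\le t<T$. By Theorem 2, it remains to show that $D\sim c_sT^{d(d+1)/2}$.

*Upper bound.* The subset sums are lattice points of the zonotope $Z_T=\sum_t[0,1]b_t$. After coordinate $j$ is divided by $T^{j+1}$, $Z_T$ converges to the convex body

$$Z_\infty=\Big\{\int_0^1u(x)\,(x^j/j!)_{0\le j\le s}\,dx:\ 0\le u\le1\Big\}.$$

The volume of a zonotope is the sum of the absolute determinants of the $d$-subsets of its generators. Passing to the limit and using Selberg's integral ([18]), we get

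$$\operatorname{vol}Z_\infty=\frac1{\prod_jj!}\int_{0<x_0<\dots<x_s<1}\prod_{i<j}(x_j-x_i)\,dx=\frac1{\prod_jj!}\prod_{j=0}^s\frac{j!^2}{(2j+1)!}=c_s.$$

The mesh of the rescaled lattice tends to zero. So $Z_T$, and any sequence of convex bodies with the same rescaled limit, contains $(c_s+o(1))T^{d(d+1)/2}$ lattice points.

*Lower bound.* We first construct a set $R$ of $O(\log T)$ ages and a subset sum $w$ of $R$ such that

$$w+z\ \text{ is a subset sum of }R\quad\text{for all }z\in\mathbb Z^d\text{ with }|z_j|\le dT^j. \tag{10}$$

We use Prouhet's classical construction. Let $h_1,\dots,h_j$ be positive integers with distinct subset sums and total at most $T/2$, and let $0\le a<T/2$. Then

$$x^a\prod_{i=1}^j(x^{h_i}-1)=\sum_{t\in I^+}x^t-\sum_{t\in I^-}x^t$$

for disjoint sets of ages $I^\pm$. Call the replacement of one of these sets by the other a *switch of level $j$*. Expanding at $x=1$ shows that it leaves the coordinates below $j$ unchanged, changes coordinate $j$ by $\pm h_1\cdots h_j$, and changes each coordinate $i>j$ by $O(T^i)$. The sign depends on which set is taken as the initial state.

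At level $0$ the change is $\pm1$. At level $j\ge1$, taking the $h_i$ to be distinct powers of two gives every power of two from $2^{\binom j2}$ up to order $T^j$. Taking $h_i=3^{i-1}$ gives a bounded odd product. Hence a fixed family of $O(B+\log T)$ switches realizes every change of size at most $BT^j$ in coordinate $j$. Boundedly many odd switches fix the residue modulo $2^{\binom j2}$, and $O(B)$ copies of the largest power together with a binary expansion give the rest.

Correct the coordinates in the order $j=0,\dots,s$. By induction, $B=O(\log T)$ suffices at each level to cover both $z_j$ and the effect of the lower levels. There are $O(\log T)$ switches in all, each of bounded size, so for large $T$ their shifts $a$ can be chosen successively to make them disjoint. Let $R$ be their union and $w$ the sum of their initial states. This proves (10).

Now let $b$ be a lattice point of $w+\sum_{t\notin R}[0,1]b_t$. The polytope of coefficients $u_t\in[0,1]$ with $b-w=\sum_{t\notin R}u_tb_t$ has a vertex, at which at most $d$ coefficients are not integers. Rounding them down leaves an integer remainder $z$ with $|z_j|\le dT^j$. By (10), $b$ is a subset sum. Since $|R|=O(\log T)$, these bodies also have the rescaled limit $Z_\infty$, and the lower bound follows. □

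### Numerical example

Take linear trajectories and equally spaced ages. Theorem 2(a) applies to the probit model for $T\ge10$ and to the logit model for $T\ge11$. The table gives the exact value of $K_{\max}$ for both, next to the number of classes guaranteed by [7] for the unrestricted latent class model.

| $T$ | $D$ (logit) | $K_{\max}$ (logit) | $K_{\max}$ (probit) | Unrestricted |
|---|---|---|---|---|
| 12 | 299 | 99 | 1,365 | 314 |
| 15 | 576 | 191 | 10,922 | 2,047 |
| 20 | 1,351 | 450 | 349,525 | 49,931 |

The row $T=15$ shows the boundary case. With 192 logit groups we have $Kn=D$, and a fold destroys identifiability on an open set.

Comparing the number of parameters with the $2^T-1$ degrees of freedom of the table of response patterns thus gives the right threshold for the probit model. For the logit model with equally spaced ages it overstates the threshold by an exponential factor. On long panels, that model identifies fewer groups than the unrestricted model which contains it.
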